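# Complexity of Nonassociative Lambek Calculus with Ockham negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Płaczek proved that the finitary consequence relation of the Nonassociative Lambek Calculus with the unit and classical logic (BFNL) is decidable in exponential time. We ask how far the negation can be weakened. If it keeps only the De Morgan laws (Ockham negation), the consequence relation becomes undecidable, even for a fixed set of assumptions. We classify all extensions of this logic by finitely many axioms on $\wedge,\vee,\neg,\top,\bot$. Such an extension has a decidable consequence relation exactly when it proves $\neg^np\wedge\neg^{2n}q\Rightarrow\neg^{2n}p\vee\neg^nq$ for some even $n>0$. The decidable cases are in 2EXPTIME, and one of them is 2EXPTIME-complete. Without the unit, all these consequence relations are in EXPTIME.

## 1 Introduction and preliminaries

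Nonassociative Lambek Calculus (NL) goes back to Lambek [12]. It has a product $\otimes$, two divisions $\backslash$ and $/$, and no structural rules. Its finitary consequence relation, i.e. derivability of a sequent from finitely many assumptions, is in PTIME [2]. With lattice connectives it is undecidable [5], but distributivity restores decidability [3].

Shkatov and Van Alten [18] gave an EXPTIME algorithm for the distributive logic, with or without the unit $1$. Płaczek extended it to BFNL, which adds Boolean negation [13], and then to HFNL, which adds intuitionistic implication [14]. We study the logics obtained by weakening the negation of BFNL.

**Definition 1.1.** A *unital residuated groupoid* is a poset with operations $\otimes,\backslash,/$ and an element $1$ such that $1\otimes a=a=a\otimes1$ and
$$a\otimes b\le c\quad\text{iff}\quad b\le a\backslash c\quad\text{iff}\quad a\le c/b.$$

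**Definition 1.2.** An *Ockham algebra* [1, 19] is a bounded distributive lattice with an operation $\neg$ such that
$$\neg(a\vee b)=\neg a\wedge\neg b,\qquad\neg(a\wedge b)=\neg a\vee\neg b,\qquad\neg\bot=\top,\qquad\neg\top=\bot.$$
A *residuated Ockham algebra* is an Ockham algebra which is also a unital residuated groupoid under the same order.

We call the logic of residuated Ockham algebras OFNL. Throughout, $N$ is a fixed finite set of axiom schemes built from variables and $\wedge,\vee,\neg,\top,\bot$. We write OFNL($N$) for the extension of OFNL by $N$. For example, the axioms $p\wedge\neg p\Rightarrow\bot$ and $\top\Rightarrow p\vee\neg p$ give BFNL.

Two families of laws matter. In both, $n$ is even and positive.
$$(\mathrm C_n)\quad\neg^np\wedge\neg^{2n}q\Rightarrow\neg^{2n}p\vee\neg^nq\qquad\qquad(\mathrm P_n)\quad\neg^np\Leftrightarrow\neg^{2n}p$$

**Theorem 1.3.** *The finitary consequence relation of* OFNL($N$) *is:*

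1. *undecidable, if the logic proves no* $(\mathrm C_n)$;
2. *in* 2EXPTIME, *if it proves some* $(\mathrm C_n)$, *and* 2EXPTIME*-complete for one such $N$;*
3. *in* EXPTIME, *if it proves some* $(\mathrm P_n)$.

*Without the constant $1$, it is in* EXPTIME *for every $N$.*

The first case includes OFNL itself and its extension by the Kleene law $p\wedge\neg p\Rightarrow q\vee\neg q$. The third includes BFNL. One can decide from $N$ whether the first case applies. Thus the exponential bound of [13] fails for weaker negations in two ways, and both failures need the unit.

Our undecidability proof also shows that Heyting–Ockham algebras [17] have an undecidable word problem. They are the algebras of the logic $N^*$ of Cabalar, Odintsov and Pearce [4], whose set of theorems is decidable [7]. We have not found this result or parts 1 and 2 in the literature.

Tilings were recently used to prove undecidability for bunched implication logic [9] and for relevant logics [11]. There the grid comes from forms of associativity. Ours comes from the interaction of negation with the order, much as in products of modal logics [8].

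The frames and the analysis of axioms in Section 3 are due to Urquhart [19, 20]. The elimination algorithm follows [18, 13], and part 3 is a routine extension of it. The doubly exponential bound uses an induction modelled on Rackoff's [15].

Section 2 gives the sequent system and Section 3 the frames. Section 4 proves undecidability, Section 5 the upper bounds, and Section 6 the 2EXPTIME lower bound.

## 2 Sequent system

Formulas are built from variables by $\otimes,\backslash,/,\wedge,\vee,\neg$ and $1,\top,\bot$. Each bunch in the system of [13] can be replaced by a formula, so we use sequents $A\Rightarrow B$. We write $A\Leftrightarrow B$ for a pair of converse sequents.

OFNL has the identity axiom, cut, and the usual axioms and rules of bounded distributive lattices. It has the rules which make
$$A\otimes B\Rightarrow C,\qquad B\Rightarrow A\backslash C,\qquad A\Rightarrow C/B$$
interderivable, and the axioms $1\otimes A\Leftrightarrow A$ and $A\otimes1\Leftrightarrow A$. For negation it has
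$$\frac{A\Rightarrow B}{\neg B\Rightarrow\neg A}\qquad\neg A\wedge\neg B\Rightarrow\neg(A\vee B)\qquad\neg(A\wedge B)\Rightarrow\neg A\vee\neg B\qquad\top\Rightarrow\neg\bot\qquad\neg\top\Rightarrow\bot.$$

We write $\Phi\vdash G\Rightarrow G'$ if the sequent is derivable from the finite set $\Phi$ of assumptions. Assumptions, unlike axioms, are not closed under substitution.

An *algebraic model* is a residuated Ockham algebra with a valuation $\mu$. A sequent $A\Rightarrow B$ is *true* in it if $\mu(A)\le\mu(B)$. By the Lindenbaum construction, $\Phi\vdash G\Rightarrow G'$ in OFNL($N$) iff $G\Rightarrow G'$ is true in every model of $\Phi$ whose algebra satisfies $N$. If finite algebras suffice for this, the logic has the *strong finite model property*.

## 3 Ockham frames

### 3.1 Filters

**Definition 3.1.** An *Ockham frame* is a poset $W$ with an order-reversing map $g:W\to W$.

The upsets of $W$ form an Ockham algebra with $\neg X=\{x:gx\notin X\}$. It becomes a residuated Ockham algebra $W^+$ if we put
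$$X\otimes Y=X\cap Y,\qquad1=W,\qquad X\backslash Y=Y/X=\{x:\text{every }y\ge x\text{ in }X\text{ is in }Y\}.$$
A *frame model* is a valuation $\mu$ in $W^+$. In it, $x\models A$ means $x\in\mu(A)$.

Conversely, the prime filters of an Ockham algebra form a frame under inclusion, with $gx=\{a:\neg a\notin x\}$. They are the *points* of an algebraic model, and there $x\models A$ means $\mu(A)\in x$.

In both kinds of models, truth is preserved upwards, and $x\models\neg A$ iff $gx\not\models A$. A sequent is true iff every point satisfying its left side satisfies its right side.

The next lemma is standard; see [18, 13]. For filters, $x\otimes y$ denotes the set of products of their elements.

**Lemma 3.2.** *Let $x,y,z,e,e'$ range over the prime filters of a residuated Ockham algebra.*

1. *If $a\otimes b\in z$, there are $x\ni a$ and $y\ni b$ with $x\otimes y\subseteq z$.*
2. *If $a\backslash b\notin y$, there are $x\ni a$ and $z\not\ni b$ with $x\otimes y\subseteq z$. The symmetric statement holds for $/$.*
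3. *For every $z$ there are $e,e'\ni1$ with $e\otimes z\subseteq z$ and $z\otimes e'\subseteq z$.*

*Proof.* Let $F,F'$ be filters with $F\otimes F'\subseteq z$. The set $\{a:a\otimes c\notin z\text{ for some }c\in F'\}$ is an ideal disjoint from $F$. Hence $F$ extends to a prime filter $x$ with $x\otimes F'\subseteq z$. We can extend $F'$ in the same way. Starting from principal filters, we get 1 and 3.

For 2, the elements $a\otimes c$ with $c\in y$ generate a filter omitting $b$. Extend it to a prime filter $z$ omitting $b$, and then extend the principal filter of $a$ as above. ∎

### 3.2 Patterns

A *literal* is a statement $g^kx\models p$ or $g^kx\not\models p$, where $p$ is a variable. It is equivalent to $x\models\neg^kp$ or to $x\not\models\neg^kp$. So a conjunction $\alpha(x)$ of literals says
$$x\models\alpha^+\quad\text{and}\quad x\not\models\alpha^-,$$
where $\alpha^+$ is a conjunction and $\alpha^-$ a disjunction of formulas $\neg^kp$. The sequent $\alpha^+\Rightarrow\alpha^-$ *forbids* $\alpha$: it is true iff no point satisfies $\alpha$.

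By the De Morgan and distributive laws, $N$ is equivalent to finitely many such sequents. The *clause* of $\alpha^+\Rightarrow\alpha^-$ is the set of pairs $(a,b)$ such that $\alpha$ contains both $g^ax\models p$ and $g^bx\not\models p$ for some $p$. This gives the finitely many *clauses of $N$*. For example, the clause of $(\mathrm C_n)$ is $\{(n,2n),(2n,n)\}$.

The *pattern* of a point $x$ is the preorder $\{(a,b)\in\mathbb N^2:g^ax\le g^bx\}$.

**Lemma 3.3** (cf. [20]). *An Ockham algebra satisfies $N$ iff the pattern of every prime filter meets every clause of $N$. If the pattern of every point of a frame meets every clause, then the algebra of its upsets satisfies $N$.*

*Proof.* If the pattern of $x$ meets the clause of $\alpha$, then $\alpha(x)$ fails under every valuation, since truth is preserved upwards. This gives both sufficiency claims.

Suppose that the pattern of a prime filter $x$ misses the clause of $\alpha$. For each pair $(a,b)$ of the clause choose $c_{ab}\in g^ax\setminus g^bx$. Put $\mu(p)=\bigvee_a\bigwedge_bc_{ab}$. Here $a$ ranges over the literals $g^ax\models p$ of $\alpha$, and $b$ over its literals $g^bx\not\models p$. Then $\alpha(x)$ holds, so the axiom fails. ∎

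Let $K_0$ consist of all pairs $(a,a)$ and all pairs $(a,b)$ with $a$ even and $b$ odd. Let $K_1$ be its converse.

**Lemma 3.4.** *If some clause of $N$ misses $K_0$ or $K_1$, then* OFNL($N$) *proves some* $(\mathrm C_n)$.

*Proof.* Let $\preceq$ be the pattern of a prime filter $x$ in an algebra satisfying $N$. Since $g$ reverses the order, $a\preceq b$ implies $b+1\preceq a+1$. So if $a\preceq b$ and $\delta=|a-b|>0$, then $k$ and $k+\delta$ are comparable for all $k\ge\min(a,b)$. More precisely:

- if $\delta$ is odd, the one with the parity of $a$ is below the other;
- if $\delta$ is even, the direction is the same for all even $k$.

Let $C$ be the given clause. It has no pair $(a,a)$, and its pairs with an odd difference all have first entries of the same parity. Apply $C$ to $x$ and to $gx$. We get $(a,b),(a',b')\in C$ with $a\preceq b$ and $a'+1\preceq b'+1$.

Suppose both differences $\delta,\delta'$ are odd. Then $a$ and $a'+1$ have opposite parities. Hence $k\preceq k+\delta\preceq k+\delta+\delta'$ for every $k$ which has the parity of $a$ and exceeds the entries of $C$.

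So in every case two different numbers of the same parity are comparable, and they are bounded in terms of $C$ alone. Let $n$ be a sufficiently large even number divisible by all their possible differences. By transitivity, $n\preceq2n$ or $2n\preceq n$. Since $n$ depends only on $C$, Lemma 3.3 and completeness give $(\mathrm C_n)$. ∎

### 3.3 Constraints

We describe assumptions by their meaning. A *local constraint* says that every point satisfies a given Boolean combination of literals. After passing to conjunctive normal form, it is expressed by sequents forbidding conjunctions.

A *witness constraint* has the form
$$\text{if }\alpha(x),\text{ then some }y\ge x\text{ satisfies one of }\beta_1(y),\dots,\beta_r(y),$$
where $\alpha$ and the $\beta_i$ are conjunctions of literals. We express it by the sequents
$$\top\Rightarrow1,\qquad\alpha^+\wedge\bigwedge_i(\beta_i^+\backslash\beta_i^-)\Rightarrow\alpha^-.$$
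This is the only place where our lower bounds use the unit or a division.

**Lemma 3.5.** *If these sequents are true in an algebraic model, its points satisfy the constraint. If a frame model satisfies the constraint, the sequents are true in it.*

*Proof.* The second claim follows from the definition of $W^+$.

For the first, suppose $\alpha(x)$. Then $b\backslash c\notin x$, where $b=\mu(\beta_i^+)$ and $c=\mu(\beta_i^-)$ for some $i$. As $1=\top$, we have $b\otimes a\le b\wedge a$ for all $a$. So $a\wedge b\le c$ implies $a\le b\backslash c$, and no such $a$ belongs to $x$. Thus the filter generated by $x\cup\{b\}$ omits $c$. It extends to a prime filter $y$ omitting $c$, and $\beta_i(y)$ holds. ∎

## 4 Undecidability

A *domino system* is a finite set $D$ with relations $H,V\subseteq D^2$. A *tiling* is a map $\tau:\mathbb N^2\to D$ such that
$$(\tau(i,j),\tau(i+1,j))\in H,\qquad(\tau(i,j),\tau(i,j+1))\in V.$$

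We fix a system for which it is undecidable whether a given word begins the bottom row of a tiling. This is the quadrant form of the completion problem [16], and we recall the construction.

Take a deterministic Turing machine with a one-way infinite tape and an undecidable halting problem. Write configurations with a left marker $\#$ which the head never visits. The next letter in any other cell is a function $\varphi$ of that cell and its two neighbours. Use a special blank $\square$ in initial configurations, and let $\varphi$ treat it as an ordinary blank and never produce it.

The dominoes are the triples of letters with no halting state in which $\square$ is followed only by $\square$. The relation $H$ is overlap by two letters. Put $(abc,a'b'c')\in V$ iff $b'=\varphi(abc)$, and $a=\#$ implies $a'=\#$. An initial configuration, read up to its first $\square$, then extends to a tiling iff the machine does not halt.

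We use variables $p_{\sigma,c}$ and $h_c$, for $\sigma\in D$ and $c\in\mathbb Z_4$. A point $x$ *carries* $(\sigma,c)$ if $x\models p_{\sigma,c}$ and $x\not\models h_c$. Let $\Phi_D$ express that, whenever $x$ carries $(\sigma,c)$:

- **(T1)** $g^2x$ carries $(\sigma',c)$ for some $\sigma'$ with $(\sigma,\sigma')\in H$;
- **(T2)** there is $y\ge x$ such that $gy$ carries $(\sigma',c+1)$ for some $\sigma'$;
- **(T3)** if $(\sigma,\sigma')\notin V$, then $gx\not\models p_{\sigma',c+1}$.

Let $w=w_0\dots w_m$ be a word whose adjacent letters are related by $H$. Let $S_w$ be the sequent which forbids the conjunction "$g^{2i}x$ carries $(w_i,0)$ for all $i\le m$".

**Lemma 4.1.** *If $\Phi_D\nvdash S_w$ in* OFNL, *then $w$ begins the bottom row of a tiling.*

*Proof.* Take an algebraic model of $\Phi_D$ with a point $x_0$ satisfying the forbidden conjunction. Suppose $x_j$ carries a pair with second entry $j\bmod4$. Choose $y\ge x_j$ by (T2), and put $x_{j+1}=gy$. Then $x_{j+1}\le gx_j$.

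Put $x_{i,j}=g^{2i}x_j$. Since $g^2$ preserves the order,
$$x_{i,j+1}\le gx_{i,j}.$$
By (T1) we can choose dominoes $\tau(i,j)$ so that $x_{i,j}$ carries $(\tau(i,j),j\bmod4)$, every row respects $H$, and row $0$ begins with $w$. The displayed inequality gives $gx_{i,j}\models p_{\tau(i,j+1),j+1}$. By (T3), the columns respect $V$. ∎

For the converse we use one frame. Let $W=\mathbb N^2$ and $g(k,j)=(k+1,j)$. The *layer* of $(k,j)$ is $(k+j)\bmod2$. The point $(k,j)$ is *low* if $k$ is odd. Put $x<y$ in two cases:

- $x$ is in layer $0$ and $y$ is in layer $1$;
- $x=(k,j)$ is low and $y$ is $(k-1,j+1)$ or $(k+1,j-1)$.

The second case stays within one layer and leads from a low point to a point which is not low. So this is a strict partial order. The map $g$ exchanges the layers and exchanges low points with the others, so it reverses the order. Every pattern in $W$ contains $K_0$ or $K_1$.

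**Lemma 4.2.** *If $w$ begins the bottom row of a tiling $\tau$, then some valuation in $W^+$ makes $\Phi_D$ true and $S_w$ false.*

*Proof.* Let $L_c$ be the set of low points $(2i+1,j)$ with $j\equiv c\pmod4$. It lies in one layer and is an antichain. Let $h_c$ be false exactly on the downset generated by $L_c$. Let $p_{\sigma,c}$ be true exactly on the upset generated by
$$\{(2i+1,j)\in L_c:\tau(i,j)=\sigma\}.$$
The points carrying $(\sigma,c)$ are then precisely these generators.

Let $x=(2i+1,j)$ be one of them. Condition (T1) holds since $g^2x=(2i+3,j)$. For (T2), take $y=(2i,j+1)$.

For (T3), note that $gx=(2i+2,j)$ lies in the same layer as $L_{c+1}$. The points strictly below it in this layer are $(2i+1,j+1)$ and, if $j>0$, $(2i+3,j-1)$. Only the first belongs to $L_{c+1}$. So $gx\models p_{\sigma',c+1}$ implies $\sigma'=\tau(i,j+1)$, and (T3) holds.

Finally, $S_w$ fails at $(1,0)$. ∎

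**Theorem 4.3.** *Let a consequence relation extend that of* OFNL *and be sound for $W^+$. Then the set of consequences of $\Phi_D$ is undecidable. This applies to* OFNL($N$) *whenever every clause of $N$ meets both $K_0$ and $K_1$, and so whenever no* $(\mathrm C_n)$ *is provable.*

*Proof.* By Lemmas 4.1 and 4.2, $S_w$ follows from $\Phi_D$ iff $w$ begins no tiling. The last sentence follows from Lemmas 3.3 and 3.4. ∎

In $W^+$ the product is the meet. So the theorem remains true after adding any of associativity, exchange, weakening and contraction. Adding all of them gives the *Heyting–Ockham algebras*, i.e. Heyting algebras with an additional Ockham negation.

**Corollary 4.4.** *There is a finitely presented Heyting–Ockham algebra with an undecidable word problem.*

## 5 The upper bound of complexity

Fix $\Phi$ and a sequent $G\Rightarrow G'$. Let $T$ consist of their subformulas and $1,\top,\bot$. The algorithms of [18, 13] work with subsets of a finite set such as $T$. We need sequences of subsets, because negation can be iterated without repeating.

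### 5.1 Threads

A *thread* is a sequence $t=(t_0,t_1,\dots)$ of subsets of $T$, called its *letters*. Threads form an Ockham frame under pointwise inclusion, with $(gt)_k=T\setminus t_{k+1}$. A thread is *coherent* if the following hold.

- **(L1)** The set $t_0$ contains $\top$, omits $\bot$, and respects the truth tables for the conjunctions and disjunctions in $T$. If $A\Rightarrow B$ is in $\Phi$ and $A\in t_0$, then $B\in t_0$. For $\neg A\in T$, we have $\neg A\in t_0$ iff $A\in t_1$.
- **(L2)** The pattern of $t$ meets every clause of $N$.

Let $R(r,s,t)$ mean that the following hold:

- if $A\in r_0$, $B\in s_0$ and $A\otimes B\in T$, then $A\otimes B\in t_0$;
- if $A\in r_0$ and $A\backslash B\in s_0$, then $B\in t_0$;
- if $B/A\in r_0$ and $A\in s_0$, then $B\in t_0$;
- if $1\in r_0$, then $s\le t$; and if $1\in s_0$, then $r\le t$.

This relation is preserved when $r$ and $s$ decrease and $t$ increases.

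**Definition 5.1.** A set $Z$ of coherent threads is *closed* if every $t\in Z$ has $gt\in Z$ and satisfies the following, with *witnesses* $r,s\in Z$.

- **(M$\otimes$)** If $A\otimes B\in t_0$, there are $r,s$ with $A\in r_0$, $B\in s_0$ and $R(r,s,t)$.
- **(M$\backslash$)** If $A\backslash B\in T\setminus t_0$, there are $r,s$ with $A\in r_0$, $B\notin s_0$ and $R(r,t,s)$.
- **(M$/$)** If $B/A\in T\setminus t_0$, there are $r,s$ with $A\in r_0$, $B\notin s_0$ and $R(t,r,s)$.
- **(M1)** There are $r,s$ with $1\in r_0\cap s_0$, $R(r,t,t)$ and $R(t,s,t)$.

**Lemma 5.2.** *In* OFNL($N$), *$\Phi\nvdash G\Rightarrow G'$ iff some closed set contains a thread $t$ with $G\in t_0$ and $G'\notin t_0$. A finite closed set of this kind gives a finite countermodel.*

*Proof.* Given a countermodel, assign to each prime filter $x$ the thread
$$\hat x_k=\{A\in T:x\models\neg^kA\}.$$
This map preserves the order and commutes with $g$. So $\hat x$ is coherent, by Lemma 3.3. Moreover, $x\otimes y\subseteq z$ implies $R(\hat x,\hat y,\hat z)$. By Lemma 3.2 these threads form a closed set, and one of them separates $G$ from $G'$.

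Conversely, let $Z$ be closed. Its upsets form an Ockham algebra, which satisfies $N$ by Lemma 3.3. Put
$$\begin{aligned}X\otimes Y&=\{t:R(r,s,t)\text{ for some }r\in X,\ s\in Y\},\\X\backslash Y&=\{s:R(r,s,t)\text{ and }r\in X\text{ imply }t\in Y\},\end{aligned}$$
with all threads ranging over $Z$, and define $/$ symmetrically. These operations are residuated.

Write $[A]=\{t\in Z:A\in t_0\}$. The set $[1]$ is a unit, by (M1) and the last condition on $R$. Put $\mu(p)=[p]$. By induction, $\mu(A)=[A]$ for all $A\in T$. The lattice connectives and negation use (L1). For each multiplicative connective, one inclusion comes from $R$ and the other from its M-condition. Hence $\Phi$ is true and $G\Rightarrow G'$ is false. ∎

Given a finite list of ultimately periodic threads, we find its greatest closed subset by repeatedly deleting threads which violate Definition 5.1. This takes time polynomial in the sizes of the list and of the input.

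**Theorem 5.3.** *The finitary consequence relation of* OFNL($N$) *is in* EXPTIME *if some* $(\mathrm P_n)$ *is provable. Without the constant $1$, it is in* EXPTIME *for every $N$.*

*Proof.* In the first case, add $(\mathrm P_n)$ to $N$. Every coherent thread then has $g^nt=g^{2n}t$, so it is determined by its first $2n$ letters. Apply the deletion procedure to these at most $2^{2n|T|}$ threads.

Without $1$, Lemma 5.2 holds with (M1) and the last condition on $R$ omitted. The M-conditions now concern first letters only. For a set $\Theta$ of letters, let $Z(\Theta)$ consist of the threads $t$ such that every $g^kt$ is coherent and begins with a letter in $\Theta$.

Start with all letters. Repeatedly delete a letter if it begins no thread of $Z(\Theta)$, or if it lacks a witness in $\Theta$ for an M-condition. No first letter of a thread in a closed set is ever deleted. At the end $Z(\Theta)$ is closed.

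It remains to test whether a letter begins a thread of $Z(\Theta)$. Let $m\ge1$ bound the entries of the clauses. Observe that
$$g^au\le g^bu\quad\text{iff}\quad(g^au)_0\subseteq(g^bu)_0\ \text{ and }\ g^b(gu)\le g^a(gu).$$
Form a graph with vertices $(u_0\dots u_m,E)$. We require that $u_0\in\Theta$, that (L1) holds, that $E\subseteq\{0,\dots,m\}^2$ meets all clauses, and that $(g^au)_0\subseteq(g^bu)_0$ for $(a,b)\in E$. Draw an edge to $(u'_0\dots u'_m,E')$ if $u'_k=T\setminus u_{k+1}$ for $k<m$ and $E^{-1}\subseteq E'$.

By the observation, the threads described by infinite paths are exactly those of $Z(\Theta)$. The graph has $2^{O(|T|)}$ vertices, so the test takes exponential time. ∎

### 5.2 Cores

Now let $N$ contain $(\mathrm C_{n_0})$. Choose a multiple $n$ of $n_0$ which exceeds all entries of the clauses, and put $d=n|T|$.

A thread is *rising* if $t_k\subseteq t_{k+n}$ for all $k\ge n$, and *falling* if $t_k\supseteq t_{k+n}$ for all $k\ge n$. Every coherent thread has one of these two *directions*, and $g$ exchanges them. From now on a thread is considered together with a direction. If it has both, it is counted twice.

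For $\ell\ge2n$, let $t^\ell$ agree with $t$ at positions below $\ell$ and satisfy $t^\ell_k=t^\ell_{k-n}$ for $k\ge\ell$. It has the direction of $t$. Define the *weight*
$$w_\ell(t)=\sum_{k=\ell-n}^{\ell-1}|t_k|\quad(t\text{ rising}),\qquad w_\ell(t)=\sum_{k=\ell-n}^{\ell-1}|T\setminus t_k|\quad(t\text{ falling}).$$

The following facts come directly from the definitions.

- If $t$ is rising, then $t^\ell\le t^{\ell+1}\le t$. If it is falling, the inequalities are reversed.
- If $s\le t$, then $s^\ell\le t^\ell$.
- The weight $w_\ell(t)$ is at most $d$ and is nondecreasing in $\ell$. Moreover, $t^\ell=t^{\ell'}$ iff $w_\ell(t)=w_{\ell'}(t)$.
- $g(t^{\ell+1})=(gt)^\ell$ and $w_\ell(gt)=w_{\ell+1}(t)$.

At most $2(2\ell)^d$ threads satisfy $t=t^\ell$. Indeed, a rising one is determined by its first $n$ letters and by the first occurrence, if any, of each formula in each residue class modulo $n$ from position $n$ on. The falling case is dual.

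Put
$$\ell_0=2n,\qquad\ell_{k+1}=\ell_k+n+2(2\ell_k)^d.$$
The *level* of $t$ is the least $k$ with $w_{\ell_{k+1}}(t)\le k$. It is at most $d$. If the level is at least $k$, then $w_{\ell_k}(t)\ge k$. So a thread of level $k$ has weight $k$ at both $\ell_k$ and $\ell_{k+1}$. Its *core* is
$$t^\circ=t^{\ell_k}=t^{\ell_{k+1}}.$$
A thread with both directions is its own core in either direction.

**Lemma 5.4.** *If $s\le t$, then $s^\circ\le t^\circ$. The thread $g(t^\circ)$ is its own core.*

*Proof.* Let $s,t$ have levels $j,k$. If both are rising, then $w_\ell(s)\le w_\ell(t)$ for all $\ell$, so $j\le k$. Hence $s^\circ\le s^{\ell_k}\le t^\circ$. The case of two falling threads is dual. If $s$ is rising and $t$ is falling, then $s^\circ\le s\le t\le t^\circ$. If $s$ is falling and $t$ is rising, then $s^\circ\le s^{2n}\le t^{2n}\le t^\circ$.

The thread $u=t^\circ$ has level $k$, and $w_\ell(u)\le w_\ell(gu)\le k$ for all $\ell$. So $gu$ has level $k$, and its weight is constant from $\ell_k$ on. ∎

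Let $Z$ be the union of all closed sets. It is the greatest closed set.

**Lemma 5.5.** *If $t\in Z$, then $t^\circ\in Z$.*

*Proof.* We use induction on the level $k$. Let $U$ consist of the threads $u$ with $u=u^{\ell_k}$ and $w_{\ell_k}(u)=k$. For $u\in U$, let $\lambda(u)$ be the supremum of the numbers $\ell\ge\ell_k$ such that $u=t^\ell$ for some $t\in Z$ of the same direction. Put $\lambda(u)=0$ if there is none.

Since $|U|\le2(2\ell_k)^d$, some integer $m$ with $\ell_k+n\le m\le\ell_{k+1}$ is not a value of $\lambda$. Put
$$U'=\{u\in U:\lambda(u)\ge m\}=\{u\in U:\lambda(u)>m\}.$$
This set contains the cores of all threads of level $k$ in $Z$. It suffices to show that $Z\cup U'$ is closed. Let $u\in U'$, and choose $t\in Z$ of the same direction with $u=t^{\ell_k}=t^{m+1}$.

*Coherence.* The first two letters of $u$ are those of $t$, which gives (L1). Since $m\ge\ell_k+n$, every segment of $n$ consecutive letters of $u$ occurs in $t$. For $a,b<n$, the inequality $g^at\le g^bt$ imposes one and the same condition on all such segments. So it passes to $u$, which gives (L2).

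*Closure under $g$.* We have $gu=(gt)^m$, and $gt$ has weight $k$ at both $\ell_k$ and $m$. So $gu\in U$ and $\lambda(gu)\ge m$. Thus $gu\in U'$.

*Witnesses, for rising $t$.* Here $u\le t$. We claim that for each $s\in Z$ with $s\le t$ there is $s'\in Z\cup U'$ with
$$s'_0=s_0,\qquad s'\le s,\qquad s'\le u.$$
There are three cases.

- If $s$ is falling, take $s'=s$, as $s\le s^{2n}\le t^{2n}\le u$.
- If $s$ is rising of level less than $k$, take $s'=s^\circ$. It lies in $Z$ by induction, and $s^\circ\le s^m\le u$.
- Otherwise $s$ is rising and $k\le w_{\ell_k}(s)\le w_m(s)\le w_m(t)=k$. Then $s'=s^m$ lies in $U'$ and is below $s$ and $u$.

The witnesses of (M$\backslash$) and (M$/$) for $t$ also serve for $u$, since $u\le t$. In (M$\otimes$) and (M1), replace each witness $s\le t$ by $s'$ and keep the others. First letters do not change, and every inequality required by $R$ now holds with $u$ in place of $t$.

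*Witnesses, for falling $t$.* Here $u\ge t$, and the claim holds with the inequalities between threads reversed. The witnesses of (M$\otimes$) and (M1) for $t$ also serve for $u$.

Consider witnesses $r,s$ of (M$\backslash$). If $t\le s$, use $r,s'$. Both possible requirements of $R(r,u,s')$ hold, since $u\le s'$, and $r\le s$ implies $r\le s'$. If $t\not\le s$, then $1\notin r_0$, and $r,s$ still serve. Condition (M$/$) is symmetric. ∎

**Theorem 5.6.** *If* OFNL($N$) *proves some* $(\mathrm C_n)$, *it has the strong finite model property and its finitary consequence relation is in* 2EXPTIME.

*Proof.* Add this law to $N$. The cores of the threads in $Z$ lie in $Z$, by Lemma 5.5. By Lemma 5.4 they are closed under $g$, and $R(r,s,t)$ implies $R(r^\circ,s^\circ,t^\circ)$. So they form a closed set with the same first letters as $Z$.

Every core satisfies $t=t^{\ell_d}$. As $\ell_{k+1}\le\ell_k^{3d}$, we have $\ell_d\le(2n)^{(3d)^d}$. Thus the list of all rising or falling threads with $t=t^{\ell_d}$ has size $2^{2^{O(|T|\log|T|)}}$. Apply the deletion procedure to it and use Lemma 5.2. ∎

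**Corollary 5.7.** *For* OFNL($N$), *the following are equivalent:*

1. *the finitary consequence relation is decidable;*
2. *some clause of $N$ misses $K_0$ or $K_1$;*
3. *some* $(\mathrm C_n)$ *is provable;*
4. *the strong finite model property holds.*

*Proof.* The implications from each item to the next are Theorem 4.3, Lemma 3.4 and Theorem 5.6. Item 4 implies item 1, because derivations and finite countermodels can both be enumerated. ∎

Item 2 can be checked directly from $N$. For example, the Kleene law has the clause $\{(0,1),(1,0)\}$, so it leaves the consequence relation undecidable.

## 6 The lower bound of complexity

We show that 2EXPTIME cannot be lowered in Theorem 5.6. Let $\Pi=\{4,5,6,7\}$, and let $N_*$ consist of the axiom
$$\bigwedge_{\pi\in\Pi}(p_\pi\wedge\neg^{2\pi}q_\pi)\Rightarrow\bigvee_{\pi\in\Pi}(\neg^{2\pi}p_\pi\vee q_\pi).$$
Write $f=g^2$. The clause of this axiom says that every point $x$ is comparable with $f^\pi x$ for some $\pi\in\Pi$. It misses $K_0$, so Theorem 5.6 applies.

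We reduce from *alternating vector addition systems with states*. Such a system has a finite set $Q$ of states, *forks* $(q,q_1,q_2)$, and *rules* $\rho=(q,u,q')$ with $u\in\{-1,0,1\}^r$. Given a state $q_f$, the *winning* configurations form the least subset of $Q\times\mathbb N^r$ such that:

- every $(q_f,c)$ is winning;
- for a rule $(q,u,q')$, if $c+u\ge0$ and $(q',c+u)$ is winning, so is $(q,c)$;
- for a fork $(q,q_1,q_2)$, if $(q_1,c)$ and $(q_2,c)$ are winning, so is $(q,c)$.

Courtois and Schmitz [6] proved that deciding whether $(q_0,0)$ is winning is 2EXPTIME-complete. Unit updates suffice: a binary-coded update can be replaced by a loop of unit updates, controlled by auxiliary counters holding the bits of a binary number. We assume that $(q_f,0,q_f)$ is a rule.

A counter value will be a distance along an $f$-orbit. The choice of $\pi$ is common to the whole orbit, so it can send a message to all counters at once.

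### 6.1 The assumptions

Put $\Sigma_\pi=\{0,\pi\}\cup\{k:k\ge8\}$. This set is closed under adding $\pi$. It contains $0$, but no element of $\Pi$ other than $\pi$. Fix a variable $z$. We say that $x$ *has mode $\pi$* if, for $k\le15$, we have $f^kx\models z$ iff $k\in\Sigma_\pi$.

**Lemma 6.1.** *In an algebraic model satisfying $N_*$, a point $x$ of mode $\pi$ has $x\le f^\pi x$.*

*Proof.* For $\pi'\ne\pi$, the variable $z$ holds at $x$ and fails at $f^{\pi'}x$. So $x\not\le f^{\pi'}x$. For every $\pi'\in\Pi$, it holds at $f^{1+2\pi'}x$ and fails at $fx$. So $f^{\pi'}x\not\le x$. Only one pair of the clause remains. ∎

Give the rules distinct *codes* of a common positive length, polynomial in their number. A code is a word over $\{5,6,7\}$ with no two adjacent letters equal. Let $P$ be the set of prefixes of codes, including the empty word $\varepsilon$. Define *transitions*
$$(v,\pi,v\pi,0)\ \text{ for }v\pi\in P,\qquad(\operatorname{code}(\rho),4,\varepsilon,u)\ \text{ for }\rho=(q,u,q').$$
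A transition is determined by its source and its letter. For each letter $\pi$, no word is both the source of a $\pi$-transition and the target of one.

A *control* is a state $q\in Q$ or a pair $(\rho,v)$ with $v$ a prefix of $\operatorname{code}(\rho)$. Besides $z$, we use variables $o$, $s_\gamma$ for controls $\gamma$, and $z_i,a_{i,v}$ for $1\le i\le r$ and $v\in P$. A point $x$ is *marked* $\gamma$ if $x\models o$ and $x\not\models s_\gamma$.

Let $\Phi$ express the following constraints.

- **(A1)** No point is marked $q_f$.
- **(A2)** For a fork $(q,q_1,q_2)$, a point marked $q$ is marked $q_1$ or $q_2$.
- **(A3)** For $\rho=(q,u,q')$: if $x$ is marked $q$, and $fx\not\models a_{i,\varepsilon}$ for all $i$ with $u_i=-1$, then $x$ is marked $(\rho,\varepsilon)$.
- **(A4)** For a control $(\rho,v)$ with $\rho=(q,u,q')$, let $\pi$ be the letter following $v$ in the word $\operatorname{code}(\rho)4$. Put $\gamma=q'$ if $\pi=4$, and $\gamma=(\rho,v\pi)$ otherwise. If $gx$ is marked $(\rho,v)$, there is $y\ge x$ such that $gy$ has mode $\pi$ and $f^{10}gy$ is marked $\gamma$.
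- **(A5)** If $fx\not\models a_{i,v}$, then $x\not\models a_{i,v}$.
- **(A6)** For a transition $(v,\pi,v',u)$ and each $i$: if $x\not\models a_{i,v}$, then either $f^{10+u_i}x\not\models a_{i,v'}$, or $f^kx\models z_i$ and $f^{k+\pi}x\not\models z_i$ for some $k\le23$.

Let $S$ forbid the conjunction "$fx$ is marked $q_0$, and $fx\not\models a_{i,\varepsilon}$ for all $i$". Each instance of (A6) has boundedly many literals, so $\Phi$ and $S$ are computable in polynomial time.

### 6.2 Correctness

**Lemma 6.2.** *If $\Phi\nvdash S$ in* OFNL($N_*$), *then $(q_0,0)$ is not winning.*

*Proof.* Take an algebraic countermodel. Call $(q,c)$ *represented* if some point $x$ in the image of $g$ is marked $q$ and has $f^{c_i}x\not\models a_{i,\varepsilon}$ for all $i$. Then $(q_0,0)$ is represented, and no $(q_f,c)$ is. By (A2), every fork from a represented configuration has a represented branch.

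Suppose $x$ represents $(q,c)$, and $\rho=(q,u,q')$ has $c+u\ge0$. By (A5) and (A3), $x$ is marked $(\rho,\varepsilon)$. We now follow the word $\operatorname{code}(\rho)4$.

Suppose the current point $x$ is in the image of $g$, is marked $(\rho,v)$, and has $f^{c_i}x\not\models a_{i,v}$ for all $i$. Let $(v,\pi,v',u')$ be the next transition. By (A4), there is $y\le x$ of mode $\pi$ such that $f^{10}y$ is marked with the next control. Since $y\le x$, we have $f^{c_i}y\not\models a_{i,v}$.

Lemma 6.1 gives $y\le f^\pi y$, which excludes the second alternative of (A6) at $f^{c_i}y$. Hence
$$f^{c_i+u'_i}(f^{10}y)\not\models a_{i,v'}.$$
Continue from $f^{10}y$. The vector $u'$ is $0$ until the last step, where it is $u$. So $(q',c+u)$ is represented.

By induction on the definition of winning, no winning configuration is represented. ∎

**Lemma 6.3.** *If $(q_0,0)$ is not winning, then $\Phi\nvdash S$ in* OFNL($N_*$).

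*Proof.* Call $(q,c)$ *good* if it is not winning. For $\rho=(q,u,q')$, call $((\rho,v),c)$ *good* if $c+u\ge0$ and $(q',c+u)$ is good. A state *belongs to* $\varepsilon$, and a control $(\rho,v)$ *belongs to* $v$.

Take a transition $e=(v,\pi,v',u)$ and $c\in\mathbb N^r$ with $c'=c+u\ge0$. We define a sequence $\eta_{e,c}$ of sets of variables by saying at which positions $k\in\mathbb N$ each variable holds.

- $z$ holds on $\Sigma_\pi$, and $z_i$ holds on $c_i+11+\Sigma_\pi$.
- $o$ holds at $k\ge10$.
- $s_\gamma$ fails at $k<10$ and holds at $k>10$. It fails at $10$ iff $\gamma$ belongs to $v'$ and $(\gamma,c')$ is good.
- $a_{i,w}$ fails exactly at $k\le\theta_i(w)$, where
$$\theta_i(w)=\begin{cases}c_i&\text{if }w=v,\\c_i+10+u_i&\text{if }w=v',\\c_i+8&\text{if }w\ne v'\text{ is the target of a }\pi\text{-transition},\\c_i-2&\text{otherwise.}\end{cases}$$

Each of these sets of positions is closed under adding $\pi$.

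*The frame.* Let $X$ be the set of all tails of these sequences, ordered by pointwise inclusion. Write $f\xi$ for $\xi$ without its first term. The frame is the disjoint union of $X\times\{0\}$ with this order and $X\times\{1\}$ with the reverse order. Put
$$g(\xi,1)=(\xi,0),\qquad g(\xi,0)=(f\xi,1).$$
This map reverses the order. Every point is comparable with its image under $g^{2\pi}$ for some $\pi\in\Pi$, so the frame satisfies $N_*$.

Let $(\xi,0)\models p$ iff $p\in\xi_0$, and let all variables hold on $X\times\{1\}$. The local constraints are vacuous on $X\times\{1\}$, and (A4) is vacuous for $x\in X\times\{0\}$. Since $g(\xi,1)=(\xi,0)$, condition (A4) asks for a suitable sequence below each sequence marked with a control $(\rho,v)$.

*Conditions (A1)–(A5).* Condition (A5) is clear. Only sequences $\xi=f^{10}\eta_{e,c}$ can be marked. In such a sequence:

- $a_{i,v'}$ fails exactly at positions up to $c'_i$;
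- every other $a_{i,w}$ holds after position $c'_i-2$, since the third case of $\theta_i$ occurs only when $\pi\ne4$, and then $u=0$;
- $z_i$ holds from position $c'_i+10$ on;
- $z$ and $o$ hold everywhere, and each $s_\gamma$ holds from position $1$ on.

The first item and the definition of goodness give (A1)–(A3). The four items together give $\eta_{e',c'}\le\xi$ for every transition $e'$ with source $v'$ for which $\eta_{e',c'}$ is defined. If $\xi$ is marked $(\rho,v')$, take for $e'$ the next transition of $\operatorname{code}(\rho)4$. By goodness, $\eta_{e',c'}$ is defined and its position $10$ has the required mark. It also has the required mode, which proves (A4).

*Condition (A6).* Consider a transition $(w,\pi',w',u')$ and a position $k$ of $\eta_{e,c}$.

If $\pi'=\pi$, we claim that $\theta_i(w')\ge\theta_i(w)+10+u'_i$, which gives the first alternative. For $w=v$ this is an equality. Otherwise $\theta_i(w)=c_i-2$, since a source is not a target. If $\pi\ne4$, then $u'=0$ and $\theta_i(w')\ge c_i+8$. If $\pi=4$, then $w'=v'$ and $\theta_i(w')\ge c_i+9$. The claim follows in both cases.

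Let $\pi'\ne\pi$, and suppose that the premise holds at $k$ but the first alternative fails. All values of $\theta_i$ lie between $c_i-2$ and $c_i+11$. Hence $c_i-12\le k\le c_i+11$. The variable $z_i$ holds at $c_i+11$ and fails at $c_i+11+\pi'$. This gives the second alternative.

Finally, let $e$ be the $4$-transition of the rule $(q_f,0,q_f)$. Since $(q_0,0)$ is good, $S$ fails at $(f^9\eta_{e,0},0)$. ∎

**Theorem 6.4.** *The finitary consequence relation of* OFNL($N_*$) *is* 2EXPTIME*-complete. In particular, it is decidable but not in* EXPTIME.

*Proof.* By Lemmas 6.2 and 6.3, $\Phi\vdash S$ iff $(q_0,0)$ is winning. The upper bound is Theorem 5.6. The last sentence follows from the time hierarchy theorem. ∎

Theorems 4.3, 5.3, 5.6 and 6.4 together prove Theorem 1.3.

The undecidability of OFNL needs both De Morgan laws. Suppose we delete $\neg(A\wedge B)\Rightarrow\neg A\vee\neg B$. In a countermodel, take the finite sublattice generated by the values of $T$. Let $a^\uparrow$ be its least element above $a$, and $a^\downarrow$ its greatest element below $a$. As in [10], the operations $(a\otimes b)^\uparrow$, $(a\backslash b)^\downarrow$, $(b/a)^\downarrow$ and $(\neg a)^\downarrow$ make it a finite countermodel. The remaining De Morgan law survives because $a\mapsto a^\downarrow$ preserves meets. If the other law is deleted instead, use $(\neg a)^\uparrow$. Both weaker logics therefore have decidable consequence relations.

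For logics which prove some $(\mathrm C_n)$ but no $(\mathrm P_n)$, we have determined only the worst case. We leave open which of them are in EXPTIME.
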